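# Scheduling unrelated parallel machines: how many jobs must be kept?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far the number of jobs on $m$ unrelated machines can be reduced while the minimum makespan is approximately preserved. The merging step used by Jansen and Mastrolilli leaves $(\log m/\epsilon)^{O(m)}$ jobs. We give a randomized linear-time reduction to $O(m^2\epsilon^{-2}\log(1/\epsilon))$ jobs that preserves the optimum within $1+\epsilon$ for all initial machine loads at once.

The exponent 2 is optimal. This holds unconditionally for reductions that work for all initial loads and have a fixed ratio below 2. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, it also holds for all polynomial-time reductions with a fixed ratio below $3/2$.

Merging jobs is much weaker. If it has to work for all initial loads, then $m$ merged jobs suffice for ratio 2. For every fixed ratio strictly between 1 and 2, however, the worst-case number lies between $2^{m^{1-o(1)}}$ and $2^{O(m)}$.

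## 1 Introduction

Let $I$ be an instance with $n$ jobs and $m$ machines, in which job $j$ takes time $p_{ij}\in[0,\infty]$ on machine $i$ and $d_j=\min_i p_{ij}$ is finite. For $t\in\mathbb R^m_{\ge0}$, let $OPT(I,t)$ be the minimum makespan of a non-preemptive schedule when machine $i$ already carries load $t_i$. We write $OPT(I)=OPT(I,0)$.

Lenstra, Shmoys and Tardos [16] showed that ratio 2 is achievable in polynomial time and that every ratio below $3/2$ is NP-hard. Approximation schemes for fixed $m$ go back to Horowitz and Sahni [13]. Fishkin, Jansen and Mastrolilli [9] introduced a preprocessing step that merges small jobs with similar processing-time profiles. Jansen and Mastrolilli [14] used it to obtain running time $O(n)+(m/\epsilon)^{O(m)}$. This step leaves at most

$$O(m^2/\epsilon)+(\log m/\epsilon)^{O(m)}$$

jobs, and we know of no better published bound. We ask which of these two terms is necessary.

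A *reduction with ratio* $\rho$ replaces $I$ by an instance $I'$ on the same machines such that

$$OPT(I,t)\le\kappa\cdot OPT(I',t)\le\rho\cdot OPT(I,t)\tag{1}$$

holds for $t=0$. Here $\kappa>0$ does not depend on $I$, and the jobs of $I'$ may be arbitrary. The reduction is *robust* if (1) holds for all $t\ge0$. A robust reduction stays valid when further jobs are added. A *merging* is a reduction with $\kappa=1$ that partitions the jobs into groups and adds up the processing times in each group. Randomized reductions must succeed with probability at least $2/3$.

Approximate preprocessing was formalized by Lokshtanov et al. [17]. Knop and Koutecký [15] gave exact scheduling kernels for parameters that include the largest processing time. For identical machines, small summaries were obtained by combining jobs [3] and by sampling [10]. Goel, Kapralov and Khanna [11] related matching sparsifiers to Ruzsa–Szemerédi graphs, and Assadi et al. [2] developed an analogue for load balancing (see also [12]). Those sparsifiers keep every job and delete job–machine pairs.

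In this paper we show that the quadratic term is necessary up to a factor $m^{o(1)}$, while the exponential term is caused by merging. For a fixed ratio $\rho>1$ we obtain the following bounds on the worst-case number of jobs.

| Type of reduction | Upper bound | Lower bound |
|---|---|---|
| robust, $\rho<2$ | $O(m^2)$ | $m^{2-o(1)}$ |
| randomized polynomial time, $\rho<3/2$ | $O(m^2)$ | not $O(m^{2-\alpha})$ for any $\alpha>0$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ |
| robust merging, $\rho<2$ | $2^{O(m)}$ | $2^{m^{1-o(1)}}$ |
| randomized polynomial-time merging, $\rho<3/2$ | $2^{O(m)}$ | not $m^{O(1)}$, unless $\mathrm{NP}=\mathrm{RP}$ |

The threshold 2 is sharp. Merging the jobs of each machine in an optimal schedule leaves at most $m$ jobs. This merging is robust with ratio 2, because $\max_i t_i+OPT(I)\le2\,OPT(I,t)$.

The sampling bound uses a union bound over dual prices, as in Devanur and Hayes [6]. The main work lies in the lower bounds. They rest on the nearly complete graphs of Alon, Moitra and Sudakov [1], which decompose into few induced matchings. Related packings were used for kernel lower bounds by Dell and van Melkebeek [5]. An approximate reduction may ignore any small part of its input, so we also spread the information with an error-correcting code.

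## 2 Description of the Reductions

Throughout this section $0<\epsilon\le1/10$. If every $d_j$ is zero, the instance is trivial. Otherwise we scale as in [14] so that $\sum_jd_j=m$. Then $OPT(I)\le m$, and $OPT(I,t)\ge1$ for all $t$.

### 2.1 Linear programming

For a set $S$ of jobs and a vector $s\in\mathbb R^m_{\ge0}$, let $LP_S(s)$ be the value of

$$\begin{array}{lll} Min & T\\ s.t. & s_i+\sum_{j\in S}p_{ij}x_{ij}\le T & i=1,\dots,m\\ & \sum_i x_{ij}=1 & j\in S\\ & x\ge0. \end{array}$$

For prices $y\in\mathbb R^m_{\ge0}$, put $F_S(y)=\sum_{j\in S}\min_i y_ip_{ij}$. Pairs with $p_{ij}=\infty$ are omitted in both definitions. The function $F_S$ is monotone and positively homogeneous. Let $\Delta=\{y\ge0:\sum_iy_i=1\}$.

**Lemma 2.1** *We have $LP_S(s)=\max_{y\in\Delta}(\langle y,s\rangle+F_S(y))$. If $d_j\le\epsilon/m$ for all $j\in S$, then a schedule of $S$ with initial loads $s$ and makespan at most $LP_S(s)+\epsilon$ can be found in polynomial time.*

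**Proof:** The formula is linear programming duality. A basic optimal solution has at most $|S|+m$ positive variables, so it splits at most $m$ jobs [16]. Move each of these to a fastest machine. □

### 2.2 Sampling the jobs

Let $\gamma=\epsilon^2/(20m\lceil\ln(1/\epsilon)\rceil)$ and $S=\{j:d_j\le\gamma\}$. We construct $I'$ as follows.

(1) Keep every job outside $S$ unchanged. We call these jobs *large*.

(2) Keep each $j\in S$ independently with probability $d_j/\gamma$. If it is kept, multiply its processing times by $\gamma/d_j$.

Let $S'$ be the set of jobs produced in step (2). Each of them has minimum processing time $\gamma$. Let $Y$ be the set of vectors $y\ge0$ whose entries are multiples of $\epsilon/m$ and sum to at most $1+\epsilon$.

**Lemma 2.2** *With probability at least $1-\epsilon^m$, the instance $I'$ has at most $2m/\gamma$ jobs and*

$$|F_{S'}(y)-F_S(y)|\le\epsilon(F_S(y)+1)\qquad\text{for all }y\in Y.\tag{2}$$

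**Proof:** We have

$$|Y|=\binom{\lfloor m/\epsilon\rfloor+2m}{m}\le(e(1/\epsilon+2))^m\le\epsilon^{-2m}.$$

Fix $y\in Y$. Then $F_{S'}(y)$ has mean $F_S(y)$ and is a sum of independent variables in $[0,1.1\gamma]$. By Bernstein's inequality, (2) fails for $y$ with probability at most

$$2\exp\left(-\frac{\epsilon^2(F_S(y)+1)}{3.3\gamma}\right)\le2\epsilon^{6m}.$$

The number of jobs is a sum of independent indicators with mean at most $m/\gamma$. It exceeds $2m/\gamma$ with probability at most $e^{-m/(3\gamma)}\le\epsilon^{6m}$. The total failure probability is at most $2\epsilon^{4m}+\epsilon^{6m}\le\epsilon^m$. □

**Lemma 2.3** *If (2) holds, then for every $s\ge0$*

$$LP_{S'}(s)\le(1+\epsilon)^2LP_S(s)+\epsilon\quad\text{and}\quad(1-\epsilon)LP_S(s)\le(1+\epsilon)LP_{S'}(s)+\epsilon.$$

**Proof:** Given $y\in\Delta$, round its entries up to obtain $\hat y\in Y$. Monotonicity, (2) and homogeneity give

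$$\langle y,s\rangle+F_{S'}(y)\le(1+\epsilon)(\langle\hat y,s\rangle+F_S(\hat y))+\epsilon\le(1+\epsilon)^2LP_S(s)+\epsilon,$$

$$(1-\epsilon)(\langle y,s\rangle+F_S(y))\le\langle\hat y,s\rangle+F_{S'}(\hat y)+\epsilon\le(1+\epsilon)LP_{S'}(s)+\epsilon.$$

Now maximize over $y$. □

Assume (2) and fix $t$. Take an optimal schedule for $(I,t)$, and let $s$ be $t$ plus the loads of its large jobs. Lemmas 2.1 and 2.3 give

$$OPT(I',t)\le(1+\epsilon)^2OPT(I,t)+2\epsilon\le(1+5\epsilon)OPT(I,t).$$

Conversely, take any schedule for $(I',t)$, with makespan $T'$. Keep its large jobs in place and schedule $S$ by Lemma 2.1. The resulting makespan $T$ satisfies $(1-\epsilon)T\le(1+\epsilon)T'+2\epsilon$. Since $T\ge1$, we get

$$T\le\frac{1+\epsilon}{1-3\epsilon}\,T'\le(1+6\epsilon)T'.$$

Thus (1) holds with $\kappa=1+6\epsilon$ and $\rho=(1+5\epsilon)(1+6\epsilon)\le1+14\epsilon$.

**Theorem 2.1** *Let $0<\epsilon\le1/10$. Sampling takes $O(nm)$ arithmetic operations. With probability at least $1-\epsilon^m$, it gives a robust reduction with ratio $1+14\epsilon$ and at most $40m^2\epsilon^{-2}\lceil\ln(1/\epsilon)\rceil$ jobs. In that event, every $c$-approximate schedule for $(I',t)$ can be turned in polynomial time into a $c(1+14\epsilon)$-approximate schedule for $(I,t)$.*

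If only $t=0$ matters, we may cap the processing times of $I'$ at $2m$ and round them to multiples of $\epsilon/n'$, where $n'$ is its number of jobs. For fixed $\epsilon$, the scaled instance then occupies $O(m^3\log m)$ bits.

### 2.3 Merging the jobs

A different choice of profiles removes the factor $\log m$ from the bound of [9, 14]. First group the jobs with $d_j=0$ according to a machine on which they take no time. For every other job put

$$\lambda_j=\Big(\sum_i1/p_{ij}\Big)^{-1}\le d_j,\qquad a_{ij}=\lambda_j/p_{ij}.$$

Then $\sum_ia_{ij}=1$. The *profile* of $j$ is obtained by rounding each $a_{ij}$ down to a multiple of $\epsilon^2/m$. There are at most $(e(1+\epsilon^{-2}))^m$ profiles.

Let $\theta=\epsilon/(4m^2)$. Jobs with $\lambda_j>\theta$ stay alone, and $S$ now denotes the set of remaining jobs. Within each profile, split $S$ greedily into groups whose total $\lambda$-value lies in $(\theta,2\theta]$, with at most one lighter group left over. Let $S''$ be the set of these merged jobs. Altogether we have at most $m+m/\theta+(e(1+\epsilon^{-2}))^m$ jobs.

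**Lemma 2.4** *Every job of $S''$ has minimum processing time at most $\epsilon/m$. Moreover, $LP_{S''}(s)\le\frac{1+\epsilon}{1-2\epsilon}LP_S(s)$ for all $s\ge0$.*

**Proof:** Consider a group $G$ with profile $\bar a$. Some $\bar a_i$ is at least $1/(2m)$, and on that machine $G$ takes time at most $2\theta\cdot2m=\epsilon/m$.

Given $y\in\Delta$, put $\hat y_i=y_i+\epsilon/m$ and $\mu=\min_{i:\bar a_i>0}\hat y_i/\bar a_i$. The contribution of $G$ to $F_{S''}(\hat y)$ is at most $\mu\sum_{j\in G}\lambda_j$.

For $j\in G$, let $i$ minimize $\hat y_ip_{ij}=\lambda_j\hat y_i/a_{ij}$. Since the numbers $a_{1j},\dots,a_{mj}$ sum to 1, we have $\hat y_i/a_{ij}\le\|\hat y\|_1\le2$. Hence $a_{ij}\ge\epsilon/(2m)$ and $\bar a_i\ge(1-2\epsilon)a_{ij}$. It follows that $\mu\lambda_j\le\hat y_ip_{ij}/(1-2\epsilon)$.

Summing over all jobs gives $F_{S''}(y)\le F_{S''}(\hat y)\le F_S(\hat y)/(1-2\epsilon)$. Since $\|\hat y\|_1=1+\epsilon$, Lemma 2.1 completes the proof. □

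Keep the jobs with $\lambda_j>\theta$ where an optimal schedule for $(I,t)$ puts them, and apply Lemma 2.1 to $S''$. The makespan is at most $(\frac{1+\epsilon}{1-2\epsilon}+\epsilon)OPT(I,t)$.

**Theorem 2.2** *For $0<\epsilon\le1/10$, a robust merging with ratio $1+5\epsilon$ and $(1/\epsilon)^{O(m)}$ jobs can be computed in deterministic polynomial time.*

## 3 Lower Bounds

We fix constants $\delta=1/\ell$ and $\eta=1/q$, with integers $\ell\ge4$ and $q\ge6$. Hidden constants may depend on them.

### 3.1 Two tools

The first tool is a variant of the geometric construction in [1]. We include a proof because we need the colours to be computable by small circuits.

Choose an integer $C$ with $(2C+1)^\delta\ge4$, and let $d$ be a sufficiently large multiple of $\ell$. Put $V=\{-C,\dots,C\}^d$ and $k=|V|$. We call such values of $k$ *admissible*. They form a geometric sequence.

Let $\lambda=\lceil C^2\sqrt{d/\eta}\rceil$, and let $p$ be a prime with $2C<d<p\le2d$. For $h\in V$ define

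$$\mathrm{syn}(h)=\Big(\sum_{i=1}^d i^ah_i\bmod p\Big)_{a=0,\dots,4\lambda-1}.$$

We view $V\times V$ as a grid with rows $h$ and columns $r$. The cell $(h,r)$ is *blank* if $|\langle h,r\rangle|>\lambda$. Otherwise it has the *colour*

$$c(h,r)=(h+r,\ \|h\|_2^2,\ \mathrm{syn}(h)).$$

The colours lie in a set $X$ of size

$$K=(4C+1)^d(C^2d+1)p^{4\lambda}\le k\,2^{d+o(d)}\le k^{1+\delta}.$$

**Lemma 3.1** *Every column has at most $\eta k$ blank cells. If two distinct cells $(h,r)$ and $(h',r')$ have the same colour, then $(h,r')$ and $(h',r)$ are blank. In particular, no colour occurs twice in a row or in a column.*

**Proof:** For fixed $r$ and uniform $h$, the variable $\langle h,r\rangle$ has mean 0 and variance at most $C^4d$. Chebyshev's inequality gives the first claim.

For the second claim, $h+r=h'+r'$ implies $h\ne h'$. The non-zero entries of $h-h'$ are non-zero modulo $p$. Any set of at most $4\lambda$ columns of the Vandermonde matrix defining $\mathrm{syn}$ is linearly independent. So $h$ and $h'$ differ in more than $4\lambda$ coordinates. Since $\|h\|_2=\|h'\|_2$,

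$$\langle h,r'\rangle-\langle h,r\rangle=\langle h,h-h'\rangle=\tfrac12\|h-h'\|_2^2>2\lambda.$$

Thus $(h,r')$ is blank, and by symmetry so is $(h',r)$. □

The second tool lets a circuit choose the initial loads. It is the $3/2$-hardness construction of Ebenlendr, Krčál and Sgall [8], with one extra job per output.

Let $U$ be a set of machines, with numbers $\tau_u\in(0,1]$ for $u\in U$. Consider a Boolean circuit of size $\Lambda$ that accepts or rejects its input $\omega$ and also outputs a bit $b_u(\omega)$ for each $u\in U$. We say that it *outputs the loads* $t(\omega)=(\tau_ub_u(\omega))_{u\in U}$.

**Lemma 3.2** *In polynomial time one can construct $O(\Lambda+|U|)$ new machines and a set of control jobs with the following properties.*

*(a) For every accepted $\omega$, the control jobs have a schedule with loads $t(\omega)$ on $U$ and load at most 1 on each new machine.*

*(b) Every schedule of the control jobs with makespan below $3/2$ has loads at least $t(\omega)$ on $U$, for some accepted $\omega$.*

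**Proof:** Express acceptance by a CNF formula of length $O(\Lambda)$, with a variable for every input and gate. Replace each variable by copies, one for each of its occurrences and one for each output $b_u$ that it represents. Force the copies to agree by a cycle of implications. Now every literal lies in at most two clauses, and $\neg b_u$ lies in at most one.

Create one machine per literal. The control jobs are as follows, and all unlisted processing times are infinite.

- Each variable has a job of length 1 that can run on either of its two literals.
- Each clause has a job of length $1/2$ that can run on any of its literals.
- Each $u\in U$ has a job that takes time $\tau_u$ on $u$ and time $1/2$ on $\neg b_u$.

For (a), put the variable jobs on false literals and the clause jobs on true literals. Put the job of $u$ on $u$ if $b_u=1$, and on $\neg b_u$ otherwise.

For (b), declare a literal false if it carries its variable job. Such a machine carries no other job. Hence all clauses are satisfied, and the job of $u$ runs on $u$ whenever $b_u=1$. □

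### 3.2 Arbitrary reductions

We will store about $k^3$ bits on about $k$ machines.

**Lemma 3.3** *There is a map $E:\{0,1\}^L\to\Sigma^V$, with $L=\Omega(k)$ and $|\Sigma|\le2k^\delta$, such that the images of distinct strings agree in at most $\eta k$ positions. It has circuits of size $k^{1+\delta}d^{O(1)}$ that can be constructed in time polynomial in $k$.*

**Proof:** We use a product of Reed–Solomon codes. Let $Q=k^\delta$, and let $\Sigma$ be a prime field with $Q\le|\Sigma|\le2Q$. Identify $V$ with $B^\ell$ for a set $B\subseteq\Sigma$ of size $Q$. Put $f=\lfloor\eta Q/\ell\rfloor$ and $L=f^\ell$.

Read the input as the coefficients of a polynomial in $\ell$ variables, of degree less than $f$ in each, and evaluate it on $B^\ell$. Its total degree is at most $\eta Q$, so the Schwartz–Zippel lemma gives the bound on agreements. Evaluating one variable at a time takes $O(kQ)$ field operations. □

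A *table* $\mu$ assigns a string $\mu(g,r)\in\{0,1\}^L$ to every pair $g,r\in V$. The instance $I_\mu$ has a *home machine* $H_g$ for every $g\in V$ and a *side machine* for every pair in $X\times\Sigma$. This makes at most $3k^{1+2\delta}$ machines. For every $g,h\in V$ there is a job $(g,h)$ that takes

- time $1/k$ on $H_g$;
- time 1 on the side machine $(c(h,r),E(\mu(g,r))_h)$, for every coloured cell $(h,r)$ in row $h$;
- infinite time elsewhere.

For $g,r\in V$ and $\nu\in\{0,1\}^L$ we define initial loads $t(g,r,\nu)$. Machine $H_g$ gets $1-\eta$, and the other home machines get 0. For each coloured cell $(h,r)$ in column $r$, the side machine $(c(h,r),E(\nu)_h)$ is *free* and gets 0. All other side machines get 1.

**Lemma 3.4** *Let $t=t(g,r,\nu)$. If $\nu=\mu(g,r)$, then $OPT(I_\mu,t)\le1$. Otherwise $OPT(I_\mu,t)\ge2-3\eta$.*

**Proof:** Suppose $\nu=\mu(g,r)$. For each coloured cell $(h,r)$, put job $(g,h)$ on the free machine $(c(h,r),E(\nu)_h)$. These machines are distinct by Lemma 3.1. Leave all other jobs at home. At most $\eta k$ jobs remain on $H_g$, so the makespan is at most 1.

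Suppose $\nu\ne\mu(g,r)$, and consider a schedule of makespan below 2. The only side machines it can use are the free ones. Let $(h,r)$ be coloured, and suppose that job $(g,h)$ is not at home. Then for some $h'$ and $r'$

$$(c(h,r'),E(\mu(g,r'))_h)=(c(h',r),E(\nu)_{h'}).$$

Since $(h,r)$ is not blank, Lemma 3.1 forces $h'=h$ and $r'=r$. So $E(\mu(g,r))$ and $E(\nu)$ agree at $h$, which happens for at most $\eta k$ rows. At least $(1-2\eta)k$ jobs therefore stay on $H_g$, and its load is at least $2-3\eta$. □

To pass from jobs to bits, let $I'$ have at most $n_0$ jobs. Replace each of its processing times $p'$ by $\min\{2,\kappa p'\}$, rounded down to a multiple of $\eta/n_0$. The resulting instance $\hat I$ is described by $O(mn_0\log n_0)$ bits. A schedule that uses a capped entry has makespan at least 2, and any other schedule loses at most $\eta$ per machine. Hence

$$\min\{2,\kappa\, OPT(I',t)\}-\eta\ \le\ OPT(\hat I,\kappa t)\ \le\ \kappa\, OPT(I',t).\tag{3}$$

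Let $0<\alpha<1$ and choose $\delta\le\alpha/11$.

*Robust reductions.* Let $\rho<2$ and choose $\eta<(2-\rho)/4$. Given $m$, take the largest admissible $k$ with $3k^{1+2\delta}\le m$, and pad $I_\mu$ with unusable machines. Suppose that every $I_\mu$ has a robust reduction with at most $n_0=\lfloor m^{2-\alpha}\rfloor$ jobs.

Let two tables $\mu$ and $\mu'$ differ at $(g,r)$, and put $t=t(g,r,\mu(g,r))$. By Lemma 3.4, (1) and (3), the value $OPT(\hat I,\kappa t)$ is at most $\rho$ for $\mu$ and at least $2-4\eta>\rho$ for $\mu'$. So $\hat I$ determines the table. But $\hat I$ has $O(m^{3-\alpha}\log m)$ bits, whereas a table has $k^2L=\Omega(m^{3-6\delta})$ bits. This is impossible for large $m$.

*Polynomial-time reductions.* We use Drucker's theorem [7] in the form of [4, Theorem 1].

> Suppose a randomized polynomial-time algorithm maps any $N$ formulas of length $s$ to a string of length $N^{1-\Omega(1)}s^{O(1)}$. Suppose this string lies in some fixed language with probability at least $2/3$ if exactly one formula is satisfiable, and with probability at most $1/3$ if none is. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

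**Lemma 3.5** *Given $N$ formulas of length $s$, one can construct in polynomial time an instance with $m\le N^{(1+3\delta)/(3-\delta)}s^{O(1)}$ machines. Its optimum is at most 1 if some formula is satisfiable, and at least $3/2$ otherwise.*

**Proof:** Let $c_0\ge1$ be a constant such that circuits of size $O(s^{c_0})$ can check a given assignment against a given formula of length $s$. Take the least admissible $k$ with $k^\delta\ge s^{c_0}$ and $k^2\lfloor L/s\rfloor\ge N$. Then $k\le N^{1/(3-\delta)}s^{O(1)}$. Divide every table entry into $\lfloor L/s\rfloor$ blocks of length $s$, and fill all blocks with the formulas, repeating some if necessary. This defines $\mu$.

Consider a circuit whose input consists of $g,r\in V$, a string $\nu\in\{0,1\}^L$, a block number and an assignment. It accepts if that block of $\nu$ is a formula satisfied by the assignment. It outputs the loads $t(g,r,\nu)$. The circuit does not contain the table, and size $O(k^{1+3\delta})$ suffices for it:

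1. Selecting and checking the block, computing $E(\nu)$, and producing the outputs for the home machines take $k^{1+\delta}d^{O(1)}$ gates.
2. Regard $E(\nu)$ as an array indexed by $\{-2C,\dots,2C\}^d$, padded outside $V$. Shift it by $r$, one coordinate at a time, so that position $z$ holds $E(\nu)_{z-r}$. Each of the $d$ shifts chooses among $2C+1$ offsets. This takes $Kd^{O(1)}$ gates.
3. Consider a side machine $(x,\sigma)$, and let $z$ be the first component of $x$. It is free exactly when $z-r\in V$, the cell $(z-r,r)$ has colour $x$, and position $z$ holds $\sigma$. This takes $d^{O(1)}$ gates for each of at most $2k^{1+2\delta}$ machines.

Since $d=O(\log k)$, the size bound follows. Add the machines and control jobs of Lemma 3.2 to $I_\mu$.

If a satisfiable formula is stored in $\mu(g,r)$, the circuit accepts an input with $\nu=\mu(g,r)$. Lemmas 3.2(a) and 3.4 then give makespan at most 1. If no formula is satisfiable, every accepted input has $\nu\ne\mu(g,r)$. By Lemmas 3.2(b) and 3.4, a schedule of makespan below $3/2$ would have makespan at least $2-3\eta\ge3/2$, a contradiction. □

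We have $(1+3\delta)(3-\alpha)\le3-2\delta$. Compressing this instance to $O(m^{3-\alpha})$ bits would therefore meet the hypothesis of Drucker's theorem. By (3) with $\eta<3/2-\rho$, a reduction with ratio $\rho<3/2$ and $O(m^{2-\alpha})$ jobs gives such a compression. We have shown the following.

**Theorem 3.1** *Let $0<\alpha<1$.*

*(a) Let $\rho<2$. For all sufficiently large $m$, every robust reduction with ratio $\rho$ needs more than $m^{2-\alpha}$ jobs on some instance with $m$ machines, regardless of its running time.*

*(b) Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Then no randomized polynomial-time algorithm maps every instance to $O(m^{3-\alpha})$ bits that distinguish $OPT\le1$ from $OPT\ge3/2$ with probability at least $2/3$. In particular, no randomized polynomial-time reduction with a fixed ratio below $3/2$ leaves only $O(m^{2-\alpha})$ jobs.*

### 3.3 Reductions by merging

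We use the same colouring, but now the colours index the jobs and the rows index the shared machines. Let $0<\epsilon<1$ and choose $\eta\le\epsilon/6$. Let $\mathcal A$ be a multiset of subsets of $V$, and let $a_0$ and $\beta$ be numbers, such that

(i) every row lies in at least a $(1-\eta)$-fraction of the members of $\mathcal A$;

(ii) every set of at least $a_0$ rows is contained in at most a $\beta$-fraction of them.

The instance $J$ has a *home machine* for every $x\in X$ and a *row machine* for every $h\in V$. For every $x\in X$ and $A\in\mathcal A$ it has a job $(x,A)$ of size $1/|\mathcal A|$, which we call a job of colour $x$. This job can run on the home of $x$, and on each row $h\in A$ in which colour $x$ occurs. It can run nowhere else. The jobs of each colour have total size 1.

For a column $r$ we define initial loads $t^r$. The home of $x$ gets $1-\eta$ if $x$ occurs in column $r$. Row machine $h$ gets 1 if $(h,r)$ is blank. All other machines get 0.

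Fix a partition of the jobs of $J$ into $N$ groups. For a coloured cell $(h,r)$, let $W(h,r)$ be the total size of the jobs of colour $c(h,r)$ whose whole group can run on row machine $h$. For a blank cell put $W(h,r)=0$. Column $r$ is *heavy* if $\sum_hW(h,r)\ge\epsilon k/2$.

**Lemma 3.6**

*(a) $OPT(J,t^r)\le1$ for every $r$.*

*(b) If some schedule for $(J,t^r)$ keeps each group together and has makespan at most $2-\epsilon$, then $r$ is heavy.*

*(c) At most $2K(a_0+kN\beta)/(\epsilon k)$ columns are heavy.*

**Proof:** (a) For every coloured cell $(h,r)$, put the jobs $(c(h,r),A)$ with $h\in A$ on row machine $h$. Leave all other jobs at home. By (i), every load is at most 1.

(b) Let $(h,r)$ be coloured. The home of $c(h,r)$ receives jobs of total size at most $1-\epsilon+\eta$. So jobs of this colour with total size at least $\epsilon-\eta$ run on row machines. By Lemma 3.1, each of them runs on $h$ or on a row that is blank in column $r$. The blank rows receive total size at most $\eta k$. Therefore

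$$\sum_hW(h,r)\ge(1-\eta)(\epsilon-\eta)k-\eta k\ge(\epsilon-3\eta)k\ge\epsilon k/2.$$

(c) Let $a(G)$ be the number of row machines on which the whole group $G$ can run. If $a(G)\ge a_0$, then (ii) shows that $G$ has size at most $K\beta$. Each colour occurs at most once per row, so

$$\sum_{h,r}W(h,r)\le\sum_G\mathrm{size}(G)\,a(G)\le Ka_0+NK\beta k.$$

Each heavy column contributes at least $\epsilon k/2$ to this sum. □

*Robust merging.* Let $\mathcal A$ consist of the sets $\{h:v_h\ne0\}$ for $v\in\{0,\dots,q-1\}^V$. Then (i) and (ii) hold with $a_0=\epsilon k^2/(4K)$ and $\beta=e^{-\eta a_0}$. By (a) and (b), a robust merging with ratio $2-\epsilon$ makes all $k$ columns heavy. Part (c) then gives

$$N\ge\frac{\epsilon k}{4K}\,e^{\eta a_0}=2^{\Omega(k^{1-\delta})}.$$

The instance has at most $2k^{1+\delta}$ machines. Choosing $\delta\le\alpha/3$ and padding as before, we get $N\ge2^{m^{1-\alpha}}$ for all large $m$.

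*Polynomial-time merging.* Now let $\epsilon=1/2$, $\delta=1/4$ and $a_0=\sqrt k$. We need a family $\mathcal A$ of polynomial size. Fix a positive integer $b$, take a prime $\pi\in[k,2k]$, and number the rows by distinct residues modulo $\pi$. For uniform random residues $u$ and $v$, consider the set

$$\{h:(uh+v)\bmod\pi\ \ge\lfloor\eta\pi/b\rfloor\}.$$

For large $k$, it misses each row with probability $\theta\in[\eta/(2b),\eta/b]$, and these events are pairwise independent. By Chebyshev's inequality, it contains a given set of at least $a_0$ rows with probability at most $1/(\theta a_0)\le k^{-1/4}$. Let $\mathcal A$ consist of all $\pi^{2b}$ intersections of $b$ such sets. Then (i) and (ii) hold with $\beta=k^{-b/4}$.

Suppose that a polynomial-time merging has ratio $\rho<3/2$ and leaves $m^{O(1)}$ jobs. We decide satisfiability of a formula $\varphi$ of length $s$ by pruning a list of partial assignments, a method familiar from membership comparable sets [18]. Choose an admissible $k\ge s$ with $k=O(s)$. We maintain at most $k/2$ partial assignments such that, if $\varphi$ is satisfiable, one of them extends to a satisfying assignment. We start with the empty assignment.

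In each round, extend every list entry by both values of the next variable, and associate the resulting candidates with distinct columns. Build a circuit whose input is a column $r$ and a full assignment. It accepts if $r$ has a candidate and the assignment extends that candidate and satisfies $\varphi$. It outputs the loads $t^r$. Add its control jobs to $J$, run the merging algorithm, and restrict the groups to $J$.

The number of machines is bounded by a polynomial in $k$ that does not depend on $b$. So we can fix $b$ such that $kN\beta\le1$. By Lemma 3.6(c), only $O(k^{3/4})$ columns are heavy. We compute these columns and keep their candidates.

If $\varphi$ is satisfiable, the combined instance has optimum at most 1 by Lemmas 3.2(a) and 3.6(a). The merged instance therefore has a schedule of makespan below $3/2$. By Lemma 3.2(b), its control jobs create loads at least $t^r$ for some column $r$ whose candidate extends to a satisfying assignment. By Lemma 3.6(b), this column is heavy. The invariant is thus preserved, and after at most $s$ rounds we test the remaining assignments directly.

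If the merging algorithm is randomized, run it $O(\log k)$ times per round and ignore runs that leave too many groups. Keep every column that is heavy in some run. This leaves $O(k^{3/4}\log k)\le k/2$ candidates, and each round fails with probability at most $1/(3k)$. An unsatisfiable formula is never accepted. This completes the proof of our last result.

**Theorem 3.2**

*(a) Let $\rho<2$ and $0<\alpha<1$. For all sufficiently large $m$, some instance with $m$ machines needs at least $2^{m^{1-\alpha}}$ jobs in every robust merging with ratio $\rho$. This holds even if all finite processing times are equal.*

*(b) Let $\rho<3/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time merging with ratio $\rho$ leaves only $m^{O(1)}$ jobs. For deterministic algorithms, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.*

## 4 Conclusion

For fixed accuracy, $O(m^2)$ sampled jobs describe an instance on $m$ unrelated machines under all initial loads. The exponent cannot be lowered in either setting of Theorem 3.1. Robust merging needs almost exponentially many jobs as soon as the ratio drops below 2.

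Three questions remain open. Our sampling is randomized, and we do not know a deterministic polynomial-time reduction to $(m/\epsilon)^{O(1)}$ jobs. We have not determined the optimal dependence on $\epsilon$. Finally, for robust merging with a fixed ratio between 1 and 2, our bounds do not decide between $2^{o(m)}$ and $2^{\Theta(m)}$ jobs.
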